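# Easily implemented iterative methods for gradient-constrained variational inequalities without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planar variational inequalities with the constraint $|\nabla u|\le 1$, approximated by linear finite elements on shape-regular meshes. The flux is strongly monotone in the gradient. Its dependence on $u$ and the convection term are Lipschitz but arbitrarily large, so the operator need not be monotone. We construct two methods that use only Poisson solves and two-dimensional problems on the elements. The first needs no further assumption and solves the discrete problem up to a defect of order $h$ times a logarithmic factor. The second needs one of two classical structure conditions and a sufficiently large, mesh-independent parameter. From any initial guess it reaches the error $O(h+(1+\|\lambda_h\|)/k)$ in $k$ steps, where $\lambda_h$ is the discrete multiplier. The term $h$ is sharp. The main tool is an approximate discrete comparison principle that does not require acute meshes.

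## 1. Variational inequality with a non-monotone diffusion-convection operator

We look for $u\in K$ such that

$$\int_\Omega A(x,u,\nabla u)\cdot\nabla(v-u)\,dx+\int_\Omega B(x,u,\nabla u)(v-u)\,dx\ge\langle f,v-u\rangle\quad\forall v\in K.\tag{1}$$

The domain $\Omega\subset\mathbb R^2$ is a Lipschitz polygon with diameter $D$ and Friedrichs constant $c_f$. Further, $V=H_0^1(\Omega)$, $K=\{v\in V:|\nabla v|\le1\}$ and $f\in V^*$. We write $P:K\to V^*$ for the operator in (1), and $(\cdot,\cdot)$, $\|\cdot\|$ for the product and norm in $L_2$.

**Assumptions.** The functions $A(x,s,p)$ and $B(x,s,p)$ are defined for $|p|\le1$, are measurable in $x$ and continuous in $(s,p)$, and satisfy

$$\begin{cases}
(A(x,s,p)-A(x,s,p'))\cdot(p-p')\ge\sigma|p-p'|^2,\qquad |A|+|B|\le M,\\
|A(x,s,p)-A(x,s',p)|\le\beta|s-s'|,\\
|B(x,s,p)-B(x,s',p')|\le\beta(|s-s'|+|p-p'|).
\end{cases}\tag{2}$$

**No relation between the positive constants $\sigma,\beta,M,c_f$ is imposed.** Since $|v|\le D$ on $K$, it is enough to have (2) for $|s|\le D$ and to truncate $s$.

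Under (2), problem (1) may have many solutions. For some results we add one of the following conditions:

- **(I)** $A$ does not depend on $s$, and $B$ is nondecreasing in $s$;
- **(II)** $B$ does not depend on $p$ and is nondecreasing in $s$.

Our starting point is [A. Lapin, *Easily implemented iterative solution methods for a class of variational inequalities*]; see also [E. Laitinen, A. Lapin and S. Lapin, Russ. J. Numer. Anal. Math. Modelling 30, 2015]. There $A=a(x)g_1(p)$ and $B=b(x)g_2(s,p)$. The convergence theory requires a smallness condition on the convection, which makes $P$ uniformly monotone. Assumptions (2) cover this class without the smallness condition.

Two other problems in Lapin's paper satisfy (II). One is $A=a(s)g_1(p)$ with a positive Lipschitz $a$, for which convergence of a method is stated there without proof. The other is the test problem with convection $10\sin u\,\partial_1u$, which violates the smallness condition. It corresponds to $A=g_1(p)+(10\cos s,0)$ and $B=0$.

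We prove the following for linear elements on shape-regular meshes.

- Under (2) alone, a method with a parameter $r$ converges, and its limit solves the discrete problem up to a defect $O(h+1/r)$ times a logarithmic factor. A stopping test is met after $O(r^2\log r)$ Poisson solves on every mesh (Theorem 2).
- Under (2) and either (I) or (II), a second method with suitable mesh-independent parameters has error $O(h+(1+\|\lambda_h\|)/k)$ after $k$ Poisson solves, from any initial guess (Theorem 3).
- The term $h$ cannot be improved. For a fixed linear operator satisfying (II) and a convergent family of loads, the discrete problems have two solutions at a distance of order $h$ (Theorem 4).

## 2. Approximation of the variational inequality

Let $T_h=\{e\}$ be a conforming triangulation with all angles at least $\alpha_0>0$. Put

$$h_e=\operatorname{diam}e,\qquad h=\max_e h_e,\qquad \ell=2+|\log\min_eh_e|.$$

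Let $V_h\subset V$ be the continuous piecewise linear functions, $K_h=K\cap V_h$, $U_h$ the piecewise constant vector fields, and $I_h$ the nodal interpolation operator. Unless stated otherwise, constants $C,c>0$ depend only on $\Omega,\alpha_0,\sigma,\beta,M$ and a bound for $\|f\|_{V^*}$.

The discrete problem is

$$u_h\in K_h:\qquad\langle Pu_h-f,v-u_h\rangle\ge0\quad\forall v\in K_h.\tag{3}$$

We use two standard facts [D. Kinderlehrer and G. Stampacchia, *An introduction to variational inequalities and their applications*, 1980]. A variational inequality with a continuous operator on a compact convex subset of $\mathbb R^n$ is solvable. One with a continuous strongly monotone operator on a closed convex subset of a Hilbert space is uniquely solvable. In particular, (3) has a solution.

Write $B(u,p)=B(x,u,p)$, and let $A_h(u,p)\in U_h$ be the elementwise mean of $A(x,u,p)$. Let $\theta$ be the indicator function of the unit disc, so that $\partial\theta(p)=\{\mu p:\mu\ge0,\ \mu(1-|p|)=0\}$ for $|p|\le1$. Since $v=0$ satisfies the constraints strictly, (3) is equivalent to the existence of $p_h,\lambda_h\in U_h$ with

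$$(\lambda_h,\nabla v)+(B(u_h,p_h),v)=\langle f,v\rangle\ \ \forall v\in V_h,\qquad\lambda_h\in A_h(u_h,p_h)+\partial\theta(p_h),\qquad\nabla u_h=p_h.\tag{4}$$

**The shifted saddle point problem**

Fix $\kappa=2\beta+6\beta^2/\sigma$. For $z\in L_2(\Omega)$ and $0\le\varepsilon\le1/\sigma$ we look for $(u,p,\lambda)\in V_h\times U_h\times U_h$ such that

$$\begin{gathered}(\lambda,\nabla v)+(B(u,p)+\kappa(u-z),v)=\langle f,v\rangle\quad\forall v\in V_h,\\
\lambda\in A_h(u,p)+\partial\theta(p),\qquad\nabla u=p+\varepsilon\lambda.\end{gathered}\tag{5}$$

Let two triples satisfy the inclusion in (5), with scalar multipliers $\mu,\mu'$. Throughout, we write

$$w=u-u',\quad\xi=p-p',\quad\nu=\lambda-\lambda',\quad\Delta B=B(u,p)-B(u',p'),\quad Q=\sigma|\xi|^2+\varepsilon|\nu|^2.$$

If $|p|=1\ge|p'|$, then $p\cdot(p-p')\ge|p-p'|^2/2$. Hence on every element

$$\nu\cdot\xi\ge\Big(\sigma+\frac{\mu+\mu'}2\Big)|\xi|^2-\beta|w|_e|\xi|,\qquad|\nu|\le2M+\mu+\mu',\tag{6}$$

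where $|w|_e$ is the mean of $|w|$ over $e$. The term with $\beta$ is absent under (I). By Young's inequality and the choice of $\kappa$,

$$(\nu,\xi)+(\Delta B+\kappa w,w)\ge\frac\sigma2\|\xi\|^2+\frac\kappa2\|w\|^2.\tag{7}$$

The same computation shows that $P+\kappa I$ is strongly monotone on $K$. Let $Jz\in K$ be the solution of (1) with $Pu$ replaced by $Pu+\kappa(u-z)$. The solutions of (1) are exactly the fixed points of $J$.

**Lemma 1.** *Problem (5) has a solution. Its component $u=J_\varepsilon z$ is unique, and so is $\lambda$ if $\varepsilon>0$. Solutions with data $z,z'$ satisfy $\sigma|\nabla w|^2\le2Q$ and*

$$\int_\Omega Q\le\kappa\|z-z'\|^2.\tag{8}$$

*Moreover,*

$$\|\nabla u\|+\sqrt\varepsilon\|\lambda\|\le C(1+\|z\|),\tag{9}$$

*and, if $(u_h,p_h,\lambda_h)$ solves (4) and $z=u_h$,*

$$\|\nabla(u-u_h)\|+\sqrt\varepsilon\|\lambda\|\le C\sqrt\varepsilon\|\lambda_h\|.\tag{10}$$

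*If $h\to0$, $\varepsilon\to0$ and $z\rightharpoonup\bar z$ in $L_2$ along a sequence, then $J_\varepsilon z\to J\bar z$ in $V$ and $\sqrt\varepsilon\|\lambda\|\to0$.*

*Proof.* For $\varepsilon=0$, (5) is the multiplier form of a strongly monotone inequality on $K_h$. For $\varepsilon>0$, substitute $\lambda=(\nabla u-p)/\varepsilon$. This gives an inequality for $(u,p)$ on $V_h\times\{|p|\le1\}$, which is strongly monotone by (7). So a solution exists.

For two solutions we have $\nabla w=\xi+\varepsilon\nu$, whence $\sigma|\nabla w|^2\le2Q$, and

$$(\nu,\nabla\varphi)+(\Delta B+\kappa w,\varphi)=\kappa(z-z',\varphi)\quad\forall\varphi\in V_h.\tag{11}$$

Taking $\varphi=w$ and using (7) gives (8) and uniqueness.

Now let $v\in K_h$ and $\hat\lambda\in A_h(v,\nabla v)+\partial\theta(\nabla v)$. Apply (7) with the second triple $(v,\nabla v,\hat\lambda)$, so that $w=u-v$ and $\nabla w=\xi+\varepsilon\lambda$. Testing (5) with $w$, we get

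$$\tfrac13\big(\sigma\|\nabla w\|^2+\varepsilon\|\lambda\|^2\big)\le\sigma\|\xi\|^2+\varepsilon\|\lambda\|^2\le\varepsilon\|\hat\lambda\|^2+2R,$$

$$R=\langle f,w\rangle-(\hat\lambda,\nabla w)-(B(v,\nabla v)+\kappa(v-z),w).$$

The choice $v=0$, $\hat\lambda=A_h(0,0)$ gives (9). The choice $v=z=u_h$, $\hat\lambda=\lambda_h$ gives $R=0$ and hence (10).

For the last assertion take $v\in K_h$ with $v\to J\bar z$ in $V$. This is possible because $K\cap C_0^\infty(\Omega)$ is dense in $K$, and each $\phi$ in this set satisfies $I_h\phi/(1+C_\phi h)\in K_h$. Take $\hat\lambda=A_h(v,\nabla v)$. By (9), every subsequence has a further one along which $u\rightharpoonup\tilde u$ in $V$. Since $\varepsilon\lambda\to0$, we have $\tilde u\in K$. Then

$$R\to\langle f-PJ\bar z,\tilde u-J\bar z\rangle-\kappa(J\bar z-\bar z,\tilde u-J\bar z)\le0,$$

and the assertion follows. ∎

Applying the last assertion to $z=u_h=J_0u_h$ shows that (1) has a solution.

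## 3. Iterative solution methods

Let

$$r\ge r_*=\max\{\sigma,11\kappa c_f^2\},\qquad\varepsilon=\sigma/r^2.$$

For a given $z$, the **basic step** maps $(u^j,\lambda^j)$ to $(u^{j+1},\lambda^{j+1})$ as follows.

1) On each element, find $p^{j+1}\in\mathbb R^2$ from the strongly monotone inclusion
$$rp^{j+1}+(1+r\varepsilon)A_h(u^j,p^{j+1})+\partial\theta(p^{j+1})\ni\lambda^j+r\nabla u^j.$$

2) Put $\lambda^{j+1}=(1+r\varepsilon)^{-1}\big(\lambda^j+r(\nabla u^j-p^{j+1})\big)$.

3) Find $u^{j+1}\in V_h$ such that, for all $v\in V_h$,
$$2r(\nabla(u^{j+1}-u^j),\nabla v)=\langle f,v\rangle-(2\lambda^{j+1}-\lambda^j,\nabla v)-(B(u^j,p^{j+1})+\kappa(u^j-z),v).$$

The only global operation is a solve with the stiffness matrix of the Laplacian.

For $X=(u,\lambda)$ put $|X|_r=\|\nabla u\|+\|\lambda\|/r$. Let $S_r^m(z)X$ be the result of $m$ basic steps started from $X$. Let $Y_r(z)$ be the pair $(u,\lambda)$ that solves (5).

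**Lemma 2.** *If $m\ge Nr/\sigma$, then*

$$|S_r^m(z)X-Y_r(z)|_r\le4e^{-N/64}\,|X-Y_r(z)|_r.$$

*Proof.* Let $Z=(w,\nu)$ and $Z_+=(w_+,\nu_+)$ be the errors before and after a step. Put $\xi=p^{j+1}-p$ and $\Delta B=B(u^j,p^{j+1})-B(u,p)$. Then

$$\nu_+-\nu=r(\nabla w-\xi-\varepsilon\nu_+),\qquad 2r(\nabla(w_+-w),\nabla v)+(2\nu_+-\nu,\nabla v)+(\Delta B+\kappa w,v)=0.$$

The quadratic form $[Z]^2=2r\|\nabla w\|^2+2(\nabla w,\nu)+\|\nu\|^2/r$ satisfies

$$\frac r5|Z|_r^2\le\frac r2\|\nabla w\|^2+\frac1{3r}\|\nu\|^2\le[Z]^2\le3r\|\nabla w\|^2+\frac2r\|\nu\|^2\le3r|Z|_r^2.$$

For the associated scalar product, the error equations give

$$[Z_+-Z,Z_+]=-(\nu_+,\xi)-\varepsilon\|\nu_+\|^2-(\Delta B+\kappa w,w_+).$$

Steps 1) and 2) imply $\lambda^{j+1}\in A_h(u^j,p^{j+1})+\partial\theta(p^{j+1})$. So (7) holds for $(w,\xi,\nu_+)$. Also $\|\Delta B+\kappa w\|\le\beta\|\xi\|+\frac32\kappa\|w\|$, and $r\ge11\kappa c_f^2$ gives

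$$|(\Delta B+\kappa w,w_+-w)|\le\frac\sigma4\|\xi\|^2+\frac\kappa2\|w\|^2+\frac r8\|\nabla(w_+-w)\|^2.$$

Therefore

$$[Z]^2-[Z_+]^2\ge\frac r4\|\nabla(w_+-w)\|^2+\frac1{3r}\|\nu_+-\nu\|^2+\frac\sigma2\|\xi\|^2+2\varepsilon\|\nu_+\|^2=:G.$$

Since $\nabla w_+=\nabla(w_+-w)+(\nu_+-\nu)/r+\xi+\varepsilon\nu_+$, the Cauchy–Schwarz inequality gives $\|\nabla w_+\|^2\le10G/\sigma$. Also $\|\nu_+\|^2\le r^2G/(2\sigma)$. Hence $[Z_+]^2\le31rG/\sigma$, and

$$[Z_+]^2\le\Big(1+\frac\sigma{31r}\Big)^{-1}[Z]^2\le e^{-\sigma/(32r)}[Z]^2.$$

Iterate this and use $\sqrt{15}<4$. ∎

**Two-stage iterative methods**

We write $X_n=(u_n,\lambda_n)$ for the outer iterates.

**Method A.** Fix $r\ge r_*$ and $m=\lceil64(r/\sigma)\log(8r/\sigma)\rceil$. Start from $X_0=0$, $z_0\equiv D$, and put

$$X_{n+1}=S_r^m(z_n)X_n,\qquad z_{n+1}=I_h\max\{-D,\min\{z_n,u_{n+1}\}\}.$$

**Method B.** Fix a nondecreasing sequence $N_n\ge1$ with $\sum1/N_n=\infty$. Start from any $X_0\in V_h\times U_h$ and $r_0=r_*$, and put

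$$m_n=\lceil N_nr_n/\sigma\rceil,\qquad X_{n+1}=S_{r_n}^{m_n}(u_n)X_n,\qquad r_{n+1}=(1+1/N_n)r_n.$$

**Relation to known methods and results**

The basic step is a damped, preconditioned form of the primal-dual step of [A. Chambolle and T. Pock, J. Math. Imaging Vision 40, 2011]. It is closely related to Algorithm 2 of [M. Fortin and R. Glowinski, *Augmented Lagrangian methods*, 1983]. The explicit treatment of convection is taken from Lapin. The outer stage of Method B is the proximal point iteration [R. T. Rockafellar, SIAM J. Control Optim. 14, 1976]. That of Method A adapts the iteration from a supersolution [D. Sattinger, Indiana Univ. Math. J. 21, 1972]. The order $1/k$ in Theorem 3 is the one that Chambolle and Pock obtain, with acceleration, for strongly convex minimization.

The convergence results known to us need structure that (2) does not supply:

- a coercive form, in the proximal Galerkin method for non-symmetric inequalities [G. Fu, B. Keith, D. Kim, R. Masri and W. Pazner, arXiv:2602.14967];
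- an energy functional, in the shifted iteration for semilinear equations [F. Spicher and T. Wihler, arXiv:2607.07327];
- a Minty-type condition, in general non-monotone methods [L. Zhao, D. Zhu and S. Zhang, arXiv:2306.01214], [B. Evens, P. Pas, P. Latafat and P. Patrinos, arXiv:2305.03605].

For continuous problems, comparison by testing with functions of the difference of two solutions is classical [M. Chipot and G. Michaille, Ann. Scuola Norm. Sup. Pisa 16, 1989]. We also draw on the link between such tests and Orlicz norms [Ph. Bénilan and M. Crandall, *Completely accretive operators*, 1991], and on logarithmic estimates for non-coercive equations [J. Droniou, Potential Anal. 17, 2002].

For discretized equations, uniqueness and comparison are studied under conditions on the mesh in [N. André and M. Chipot, SIAM J. Numer. Anal. 33, 1996] and [S. Pollock and Y. Zhu, arXiv:1708.02301]. For (3) there is a further obstacle: $K_h$ is not closed under nodal maxima and minima. The next section overcomes it.

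## 4. Comparison theorem for the discrete problem

**Theorem 1.** *Let (2) hold.*

*(a) If $0\le\varepsilon\le1/\sigma$ and $-D\le z\le z'\le D$, then*

$$J_\varepsilon z\le J_\varepsilon z'+C\ell^{3/2}(h+\sqrt\varepsilon)\quad\text{in }\Omega.$$

*(b) Let (I) or (II) hold as well. Then there are a norm $\|\cdot\|_\Psi$ equivalent to $\|\cdot\|$ and constants $q<1$, $\varepsilon_0>0$, $C_*$, all depending only on $\Omega,\alpha_0,\sigma,\beta,M$, such that*

$$\|J_\varepsilon z-J_\varepsilon z'\|_\Psi\le\max\{q\|z-z'\|_\Psi,\ C_*h\}\qquad\forall z,z'\in L_2(\Omega),\quad0\le\varepsilon\le\varepsilon_0.$$

We test (11) with $I_hF(w)$. The interpolation error is then multiplied by $\nu$, for which we have no bound uniform in $h$ and $\varepsilon$. However, this error is quadratic in $\nabla w$. The curvature of the disc supplies the term $(\mu+\mu')|\xi|^2$ in (6), which absorbs it.

For two solutions of (5) with the same $\varepsilon$, put $d=h+\varepsilon\|\nu\|$. In two dimensions, shape regularity gives $h_e|\nu|\le C\|\nu\|$ on $e$. Since $|\xi|\le2$,

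$$h_e\varepsilon|\nu|\le Cd,\qquad\operatorname{osc}_ew\le h_e|\nabla w|\le Cd.\tag{12}$$

**Lemma 3.** *There is $c_0\in(0,1]$ with the following property. Let $F(0)=0$ and $F'>0$, and let $\log F'$ be Lipschitz with constant at most $c_0/d$. Then $\varphi=I_hF(w)\in V_h$ satisfies $|\varphi-F(w)|\le Cd\,F'(w)$ and*

$$(\nu,\nabla\varphi)\ge\int_\Omega F'(w)\Big(\frac12Q-\frac{2\beta^2}\sigma w^2-Cd^2\Big).$$

*Under (I), the term with $w^2$ can be omitted.*

*Proof.* For small $c_0$, (12) shows that $F'(w)$ varies by at most a factor 2 on each element. This gives the first estimate.

Let $\gamma_e=F'(w(x_e))$, $x_e\in e$, be the mean of $F'(w)$ over $e$. Then $|F''|\le2c_0\gamma_e/d$ a.e. on $w(e)$. Expand $F$ at $w(x_e)$ and apply the inverse inequality to the interpolant of the remainder:

$$|\nabla\varphi-\gamma_e\nabla w|\le Cc_0\gamma_e\,\frac{h_e}d\,|\nabla w|^2.$$

Put $\tilde Q=Q+\frac12(\mu+\mu')|\xi|^2$. By (6) and (12),

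$$\nu\cdot\nabla w\ge\tilde Q-\beta|w|_e|\xi|,$$

$$h_e|\nu||\nabla w|^2\le2h(2M+\mu+\mu')|\xi|^2+2(h_e\varepsilon|\nu|)\,\varepsilon|\nu|^2\le Cd\,\tilde Q.$$

So, for small $c_0$,

$$\nu\cdot\nabla\varphi\ge\gamma_e\big(\tfrac34Q-\beta|w|_e|\xi|\big)\quad\text{on }e.$$

The bracket is constant on $e$, so $\gamma_e$ may be replaced by $F'(w)$ under the integral. Finally, $|w|_e\le|w|+Cd$ gives

$$\beta|w|_e|\xi|\le\tfrac14Q+\frac{2\beta^2}\sigma w^2+Cd^2.\qquad∎$$

The next lemma replaces the smallness condition. It gives a nonlinear Friedrichs inequality with an arbitrarily good constant on one level set of a convex functional. For a convex function $\Psi$ put

$$H(t)=\Psi'(t)^2/\Psi''(t)\ \text{ in case (I)},\qquad H(t)=t^2\Psi''(t)\ \text{ in case (II)}.$$

**Lemma 4.** *In either case, for every $\Gamma>0$ there are $L>0$ and an even function $\Psi$ with the following properties. We have $\Psi(0)=\Psi'(0)=0$, the function $\Psi''$ is Lipschitz and lies between two positive constants, and*

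$$E:=\int_\Omega\Psi''(W)|\nabla W|^2\ge\Gamma\int_\Omega H(W)\qquad\text{for all }W\in V\text{ with }\int_\Omega\Psi(W)=L.$$

*Proof.* Let $L\ge1$ and $R=e^{L^2}$. In this proof $C$ depends only on $\Omega$ and $\Gamma$. Put

$$\Psi''(t)=\max\{1-|t|,1/R\}^{-2}\ \text{ in case (I)},\qquad\Psi''(t)=\min\{1+|t|,R\}^{-2}\ \text{ in case (II)}.$$

Let $g(t)=\int_0^{|t|}\sqrt{\Psi''}$ and $\omega=(g-L^2)_+$. We compute these functions for $t\ge0$.

In case (I), for $t\le1-1/R$ we have $g=-\log(1-t)$, $\Psi=g-t$ and $H=t^2$. For larger $t$ we have $\omega=R(t-1+1/R)$ and $\Psi'=R-1+R\omega$. Hence $\omega^2/2\le\Psi\le g+\omega^2/2$.

In case (II), for $t\le R-1$ we have $g=\log(1+t)$ and $H\le1$. For larger $t$ we have $\omega=(t+1)/R-1$ and $H=t^2/R^2$. Also $t^2/(2R^2)\le\Psi\le t^2/2\le e^{2g}$ for all $t$.

Thus in both cases

$$H\le(1+\omega)^2\le2+4\Psi.$$

Suppose that $\int\Psi(W)=L$ and $E<\Gamma\int H(W)$. Then $E\le CL$. Since $E=\|\nabla g(W)\|^2$ and $\omega\le g^2/L^2$, the embedding $V\subset L_4$ gives

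$$\|\omega(W)\|^2\le CE^2/L^4\le C.$$

Consequently $E<\Gamma\int(1+\omega(W))^2\le C$.

In case (I) it follows that $L\le\int\big(g(W)+\omega(W)^2/2\big)\le C$. In case (II) it follows that $L\le\int e^{2g(W)}\le C$, because by Trudinger's inequality $\int e^{2v}$ is bounded on bounded subsets of $V$. Both conclusions are false for large $L$. ∎

We also need a bound in the maximum norm. Let $v\in V\cap C(\overline\Omega)$ satisfy $|\nabla v|\le a+g$, where $a\ge0$ is a constant and $g\in L_2$. Then

$$\|v\|_{L_\infty}\le aD+C\ell^{1/2}\|g\|+\max_e\operatorname{osc}_ev.\tag{13}$$

Indeed, $|v(x)|\le\frac1{2\pi}\int_\Omega|\nabla v(y)|\,|x-y|^{-1}dy$, and this integral operator maps $L_2$ to $L_\ell$ with norm at most $C\ell^{1/2}$ [D. Gilbarg and N. Trudinger, *Elliptic partial differential equations of second order*, Lemmas 7.12 and 7.14]. So $\|(|v|-aD)_+\|_{L_\ell}\le C\ell^{1/2}\|g\|$. Restrict this estimate to an element on which $|v|$ attains its maximum, and use $(\operatorname{meas}e)^{-1/\ell}\le C$.

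*Proof of Theorem 1.* Let $w=J_\varepsilon z-J_\varepsilon z'$ and $y=z-z'$.

(a) By (8), $\|w\|\le C$ and $d\le C(h+\sqrt\varepsilon)$. Take $s=C_1(h+\sqrt\varepsilon)$, with $C_1\ge1$ so large that $s\ge d/c_0$. Define

$$t_0=s\log(3+1/s)\ge s,\qquad F(0)=0,\qquad F'(t)=\min\{1,e^{(t-t_0)/s}\}.$$

Lemma 3 applies to $F$. Since $se^{-t_0/s}\le s^2$, we have for all $t$

$$F(t)\ge-s^2,\qquad|F(t)-(t-t_0)_+|\le sF'(t)+s^2,\qquad\sqrt{F'(t)}\,|t|\le(t-t_0)_++t_0.$$

Put $v=(w-t_0)_+$, $\varphi=I_hF(w)$ and $Z^2=\int F'(w)Q$. Then

$$\varphi\ge-s^2,\qquad|\varphi-v|\le CsF'(w)+s^2,\qquad\|v\|+\|\nabla v\|\le CZ.$$

Write (11) as

$$(\nu,\nabla\varphi)+(\Delta B+\kappa w,v)=\kappa(y,\varphi)-(\Delta B+\kappa w,\varphi-v).$$

Since $y\le0$, the right-hand side is at most

$$Cs^2+Cs\int_\Omega F'(w)(|\xi|+|w|)\le Cs(Z+t_0).$$

Where $v>0$ we have $F'(w)=1$ and $w\ge v$, so

$$(\Delta B+\kappa w)v\ge(\kappa-\beta-\beta^2/\sigma)v^2-\tfrac14F'(w)Q.$$

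By Lemma 3, the left-hand side is therefore at least

$$\tfrac14Z^2+(\kappa-\beta-5\beta^2/\sigma)\|v\|^2-Ct_0^2\ge\tfrac14Z^2-Ct_0^2.$$

Hence $Z\le Ct_0$. Now (12) and (13) with $a=0$ give $w\le t_0+\|v\|_{L_\infty}\le C\ell^{1/2}t_0$. Since $s\ge h$, we have $t_0\le C\ell s$, and (a) follows.

(b) Take $\Psi$ and $L$ from Lemma 4 with $\Gamma=32\beta^2/\sigma^2$. The Luxemburg norm

$$\|v\|_\Psi=\inf\Big\{s>0:\int_\Omega\Psi(v/s)\le L\Big\}$$

is equivalent to $\|\cdot\|$. Put $s=\|w\|_\Psi$. We shall take $q\ge1/2$, so we may assume that $s>\max\{\frac12\|y\|_\Psi,C_*h\}$. Then (8) gives

$$\|\Delta B+\kappa(w-y)\|\le Cs,\qquad d\le\eta s,\qquad\text{where }\eta=1/C_*+C\sqrt{\varepsilon_0}.$$

By the choice of $C_*$ and $\varepsilon_0$, we can make $\eta$ as small as we wish.

Let $F(t)=s\Psi'(t/s)$ and $W=w/s$, so that $\int\Psi(W)=L$. The Lipschitz constant of $\log F'$ is at most $C/s\le C\eta/d$. So Lemma 3 applies for small $\eta$, and (11) yields

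$$\int_\Omega F'(w)\Big(\frac12Q-\frac{2\beta^2}\sigma w^2\Big)+(\Delta B,F(w))+\kappa(w-y,F(w))\le C\eta s^2.$$

In case (I) the term with $w^2$ is absent, and

$$\Delta B\,F(w)\ge-\beta|\xi||F(w)|\ge-\tfrac14F'(w)Q-\frac{\beta^2}\sigma s^2H(W).$$

In case (II) we have $\Delta B\,F(w)\ge0$ and $F'(w)w^2=s^2H(W)$. In both cases, convexity gives

$$(w-y)F(w)\ge s^2\big(\Psi(W)-\Psi(y/s)\big).$$

Using $Q\ge\frac\sigma2|\nabla w|^2$ and dividing by $s^2$, we obtain

$$\frac\sigma8E-\frac{2\beta^2}\sigma\int_\Omega H(W)+\kappa\Big(L-\int_\Omega\Psi(y/s)\Big)\le C\eta.$$

By Lemma 4, the first two terms together are at least $\sigma E/16$. By the Friedrichs inequality and $\|W\|_\Psi=1$, we have $E\ge c$. So, for small $\eta$,

$$\int_\Omega\Psi(y/s)\ge L+c.$$

Thus $\tau=\|y\|_\Psi/s\in(1,2)$. Since $|\Psi'(t)|\le C|t|$,

$$c\le\int_\Omega\big(\Psi(y/s)-\Psi(y/(\tau s))\big)\le C(1-1/\tau).$$

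This means that $s\le(1-c/C)\|y\|_\Psi$. ∎

## 5. Convergence of the two-stage methods

**Theorem 2.** *Assume only (2), and put $\delta=\ell^{3/2}(h+1/r)$.*

*(a) The iterates $X_n$ of Method A converge to a pair $(u,\lambda)$. There are $p\in U_h$ and $\rho\in L_\infty(\Omega)$ such that*

$$\begin{gathered}(\lambda,\nabla v)+(B(u,p),v)=\langle f,v\rangle+(\rho,v)\quad\forall v\in V_h,\\ \lambda\in A_h(u,p)+\partial\theta(p),\qquad\|\nabla u-p\|\le C/r,\end{gathered}\tag{14}$$

*and $\|\rho\|_{L_\infty}\le C\delta$.*

*(b) The test $\|z_n-z_{n+1}\|_{L_1}\le1/r$ is met after at most $Cr^2\log(2+r)$ basic steps. When it is met, $X_{n+1}$ lies within $C/r$, in the norm $|\cdot|_r$, of a pair satisfying (14) with $\|\rho\|_{L_1}\le C\delta$.*

*(c) As $\delta\to0$, the distances in $V$ from $u$ in (a) and from $u_{n+1}$ in (b) to the solution set of (1) tend to zero.*

*Proof.* By construction $D=z_0\ge z_1\ge\dots\ge-D$. So $z_n$ converges to some $z_\infty$.

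Put $Y_n=Y_r(z_n)$. By (9), $|Y_n|_r\le C$. By (8), $Y_n\to Y_r(z_\infty)$. Lemma 2 gives

$$|X_{n+1}-Y_n|_r\le\frac\sigma{2r}|X_n-Y_n|_r,\qquad\frac\sigma{2r}\le\frac12.$$

Hence $|X_n|_r\le C$, $|X_{n+1}-Y_n|_r\le C/r$, and $X_n\to Y_r(z_\infty)$.

Apply (13) with $a=0$ to $u_{n+1}-J_\varepsilon z_n$, using $\operatorname{osc}_ev\le C\|\nabla v\|$ for $v\in V_h$. Apply it also to $J_\varepsilon z_n$ with $a=1$ and $g=\varepsilon|\lambda|$, where $\lambda$ is the second component of $Y_n$. We get

$$|u_{n+1}-J_\varepsilon z_n|\le C\delta,\qquad|J_\varepsilon z_n|\le D+C\delta.\tag{15}$$

We now compare $z_n$ directly with each earlier $z_j$, so that the errors do not accumulate. By Theorem 1(a) and (15),

$$J_\varepsilon z_n\le J_\varepsilon z_j+C\delta\le u_{j+1}+C\delta\qquad(0\le j<n).$$

At every node, $z_n\ge\min\{D,u_1,\dots,u_n\}$. Together with (15), this gives $J_\varepsilon z_n\le z_n+C\delta$. Also, at every node, $z_{n+1}\le\max\{-D,u_{n+1}\}\le J_\varepsilon z_n+C\delta$. Therefore

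$$|z_n-J_\varepsilon z_n|\le z_n-z_{n+1}+C\delta\quad\text{in }\Omega.\tag{16}$$

By (5) and (9), $Y_n$ satisfies (14) with $\rho=\kappa(z_n-J_\varepsilon z_n)$. Letting $n\to\infty$ in (16) proves (a).

Since $\sum_n\|z_n-z_{n+1}\|_{L_1}\le2D\operatorname{meas}\Omega$, the test holds for some $n\le Cr$. With (16) and the value of $m$, this proves (b).

For (c), take a sequence with $\delta\to0$. Let $z$ stand for $z_\infty$, or for $z_n$ at the stopping index. Along a subsequence $z\rightharpoonup\bar z$ in $L_2$, and then $J_\varepsilon z\to J\bar z$ in $V$ by Lemma 1. Since $\|z-J_\varepsilon z\|_{L_1}\le C\delta$, we have $\bar z=J\bar z$. So $\bar z$ solves (1), and the outputs of the method converge to it in $V$ along the subsequence. ∎

For $r$ of order $1/h$, the defects in (14) are $O(\ell^{3/2}h)$.

**Theorem 3.** *Assume (2) and either (I) or (II). Then (1) has a unique solution $u$, and any two solutions of (3) differ by at most $Ch$ in $V$.*

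*There is a mesh-independent number $N_*$ such that, if $N_n\ge N_*$ for large $n$, Method B has the following properties.*

*(a) Let $k_n=m_0+\dots+m_{n-1}$ be the total number of Poisson solves. For every solution of (4) and all $n\ge1$,*

$$\|\nabla(u_n-u_h)\|\le Ch+C\big(1+|X_0|_{r_*}+\|\lambda_h\|\big)\frac{N_n^2}{k_n}.\tag{17}$$

*Here $C$ may also depend on the sequence $(N_n)$.*

*(b) If $|X_0|_{r_*}$ stays bounded, then $u_n\to u$ in $V$ as $h\to0$ and $n\to\infty$, with no relation between $h$ and $n$ and no bound on $\lambda_h$.*

*Proof.* Solutions of (3) are fixed points of $J_0$. By Theorem 1(b), any two are within $C_*h$ in $\|\cdot\|_\Psi$. By (8), they are within $Ch$ in $V$.

Let $\bar u$ be any solution of (1) or of (3), and let $\bar X=(\bar u,0)$. Put

$$a_n=\|u_n-\bar u\|_\Psi,\qquad E_n=|X_n-\bar X|_{r_n},\qquad\eta_n=|Y_{r_n}(\bar u)-\bar X|_{r_n},\qquad\vartheta_n=4e^{-N_n/64}.$$

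By (8), Lemma 2 and $a_n\le CE_n$,

$$|Y_{r_n}(u_n)-\bar X|_{r_n}\le Ca_n+\eta_n,\qquad|X_{n+1}-Y_{r_n}(u_n)|_{r_n}\le C\vartheta_n(E_n+\eta_n).$$

The norm $|\cdot|_r$ does not increase with $r$. Hence, for some constant $C_1$,

$$E_{n+1}\le C_1(a_n+\vartheta_nE_n+\eta_n),\qquad a_{n+1}\le qa_n+C_1(h+\vartheta_nE_n+\eta_n).$$

The first inequality holds for all $n$. The second follows from Theorem 1(b) once $\sigma/r_n^2\le\varepsilon_0$, which happens because $r_n\to\infty$.

Put $q_1=(1+q)/2$, $\gamma=(1-q)/(2C_1)$ and $Z_n=a_n+\gamma E_n$. Choose $N_*$ so that

$$4(1+\gamma)C_1e^{-N_*/64}\le q_1\gamma,\qquad q_1(1+1/N_*)<1.$$

Then there is a mesh-independent $n_0$ such that $N_{n_0}\ge N_*$ and $Z_{n+1}\le q_1Z_n+C(h+\eta_n)$ for $n\ge n_0$. For $n<n_0$ we have $Z_{n+1}\le C(Z_n+\eta_n)$. Therefore

$$E_n\le Cq_1^nE_0+Ch+C\sum_{j<n}q_1^{n-j}\eta_j,\qquad E_0\le|X_0|_{r_*}+C.\tag{18}$$

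Take $\bar u=u_h$. By (10), $\eta_j\le C\|\lambda_h\|/r_j$. Since $r_n/r_j\le C(1+1/N_*)^{n-j}$, (18) gives

$$E_n\le Ch+C(E_0+\|\lambda_h\|)/r_n.$$

Also

$$k_n\le\frac2\sigma\sum_{j<n}N_jr_j=\frac2\sigma\sum_{j<n}N_j^2(r_{j+1}-r_j)\le\frac2\sigma N_n^2r_n.$$

These two estimates prove (17).

Now let $\bar u$ solve (1). By Lemma 1, the numbers $\eta_j$ are bounded and tend to zero as $h\to0$, $j\to\infty$. So (18) gives $u_n\to\bar u$. The iterates do not depend on the choice of $\bar u$, so the solution of (1) is unique, and (b) follows. ∎

**Remark 1.** The choice $N_n\equiv N_*$ gives the order $1/k$ in (17). The choice $N_n=\log(n+3)$ needs no knowledge of $N_*$ and loses only a factor $O((\log\log k)^2)$. The rate is mesh-independent whenever $\|\lambda_h\|$ stays bounded, which we do not assert for general data.

**Remark 2.** The constants produced by Lemma 4 grow very quickly with $\beta/\sigma$. Our results hold for each fixed size of the convection, but are not uniform as the diffusion vanishes.

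## 6. A variational inequality with two discrete solutions

Let $\Omega=\{x\in(0,3)^2:|x_1-x_2|<1\}$. We use the uniform grids of step $1/n$, with the squares cut by the diagonals parallel to $(1,1)$. Thus $h=\sqrt2/n$.

**Theorem 4.** *There are a bounded, symmetric, uniformly positive definite matrix field $a(x)$, a bounded vector field $b(x)$ and a load $f\in V^*$ with the following property. Let $A=a(x)p+b(x)s$ for $|s|\le D$, and let $B=0$. On arbitrarily fine grids there is a load $f_h$ with $\|f_h-f\|_{V^*}\le Ch$ for which (3) has two solutions $u^\pm$ with*

$$\|\nabla(u^+-u^-)\|\ge ch.$$

This operator satisfies (2) and (II). Hence the term $Ch$ in (17) cannot be replaced by $o(h)$, for this or any other method.

*Proof.* **Two grid functions.** Let $W$ be the function on the grid $n=1$ that equals $\pm1$ at the interior nodes $x^+=(2,2)$ and $x^-=(1,1)$. On $(1,2)^2$ we have $W=x_1+x_2-3$. On each convex pentagon $\Omega_\pm=\Omega\cap\{\pm(x_1+x_2-3)>0\}$, the graph of $|W|$ is a pyramid with apex over $x^\pm$.

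For an even $n_0$, let $G$ be the axis-parallel square with centre $(\frac32,\frac32)$ and side $2/n_0$. Let $T$ be the truncation to $[-1/n_0,1/n_0]$. Multiply

$$\big(T(x_1-\tfrac32)-T(x_2-\tfrac32)\big)/\sqrt2$$

by a fixed cut-off function from $C_0^\infty(\Omega;[0,1])$ that equals 1 near the centre. Let $U$ be the interpolant of the product on the grid $n_0$. We fix $n_0$ so large that

$$\nabla U=t:=(1,-1)/\sqrt2\ \text{ in }G,\qquad|\nabla U|\le1/\sqrt2+C/n_0\le3/4\ \text{ outside }G.$$

From now on $n$ is a multiple of $n_0$.

**The coefficients.** Let $\zeta$ be smooth, zero near 0, and equal to 1 on $[0.1,\infty)$. Put

$$\Sigma_0=\mp\,\zeta(|x-x^\pm|)\,\frac{x-x^\pm}{|x-x^\pm|^2}\quad\text{in }\Omega_\pm.$$

The normal component of $\Sigma_0$ is continuous across the line $x_1+x_2=3$. So $\operatorname{div}\Sigma_0\in C_0^\infty(\Omega_+\cup\Omega_-)$, and its integrals over $\Omega_\pm$ are $\mp2\pi$. Where $|W|<1/2$,

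$$\Sigma_0\cdot\nabla W=\frac{1-|W|}{|x-x^\pm|^2}\ge c.$$

Choose an axis-parallel rectangle inside $G$ with one vertex in $\Omega_+$ and three in $\Omega_-$. The mixed derivative of its indicator function consists of alternating unit masses at the vertices. So a multiple $\psi\in C_0^\infty(G)$ of the mollified indicator has $\partial_1\partial_2\psi\in C_0^\infty(\Omega_+\cup\Omega_-)$, with integrals $\mp2\pi$ over $\Omega_\pm$.

The function $\partial_1\partial_2\psi-\operatorname{div}\Sigma_0$ has zero mean on each pentagon. It therefore equals $\operatorname{div}\Sigma_1$ for some field $\Sigma_1\in C_0^\infty(\Omega_+\cup\Omega_-)^2$. Multiply $\Sigma=\Sigma_0+\Sigma_1$ and $\psi$ by the same large constant, and put $\Sigma'=\Sigma-1_G\nabla W$. For some $w_0>0$ we then have

$$\operatorname{div}\Sigma=\partial_1\partial_2\psi\ \text{ in }\Omega,\qquad\Sigma'\cdot\nabla W\ge1\ \text{ where }|W|<w_0.$$

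Where $|W|<w_0$, put

$$b=0,\qquad a=\frac{\Sigma'\otimes\Sigma'}{\Sigma'\cdot\nabla W}+\nabla^\perp W\otimes\nabla^\perp W.$$

This matrix is bounded and positive semidefinite, and its determinant is $\Sigma'\cdot\nabla W\ge1$. Elsewhere put $a=I$ and $b=(\Sigma'-\nabla W)/W$. Then

$$a\nabla W+bW+1_G\nabla W=\Sigma\quad\text{in }\Omega.\tag{19}$$

**A grid identity.** Let $v\in V_h$. For a grid square $S\subset G$ with nodal values $v_{ij}$, put $\Box_Sv=v_{00}+v_{11}-v_{01}-v_{10}$. The distribution $\partial_1\partial_2v$ is carried by the diagonals, with mass $\Box_Sv$ spread uniformly on the diagonal of $S$. Hence

$$(\Sigma,\nabla v)=-(\partial_1\partial_2\psi,v)=-\sum_S\psi_S\,\Box_Sv,$$

where $\psi_S$ is the mean of $\psi$ on that diagonal.

The integral of $t\cdot\nabla v$ over the upper triangle of $S$, minus that over the lower one, equals $\Box_Sv/(\sqrt2n)$. Let $\psi_h$ equal $\psi_S$ on the upper triangle and $-\psi_S$ on the lower one, and let $\psi_h=0$ outside $G$. Then

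$$(\Sigma+\sqrt2\,n\,\psi_h\,t,\nabla v)=0\quad\forall v\in V_h.\tag{20}$$

**The two solutions.** For a small constant $c_1>0$ put

$$s=\frac{c_1}n,\qquad\alpha=\sqrt{1-2s^2},\qquad u^\pm=\alpha U\pm sW,\qquad\mu^\pm=1_G\pm\frac{\sqrt2\,c_1}\alpha\,\psi_h.$$

In $G$ we have $t\perp\nabla W$, so $|\nabla u^\pm|=1$ there. For small $c_1$ we also have $|\nabla u^\pm|<1$ outside $G$, and $\mu^\pm\ge0$. Thus $u^\pm\in K_h$ and $\mu^\pm\nabla u^\pm\in\partial\theta(\nabla u^\pm)$.

Let $\Lambda^\pm=a\nabla u^\pm+bu^\pm+\mu^\pm\nabla u^\pm$. By (19),

$$\Lambda^+-\Lambda^-=2s\,(\Sigma+\sqrt2\,n\,\psi_h\,t).$$

By (20), this field is orthogonal to $\nabla V_h$. So both $u^+$ and $u^-$ solve (3) with the load $\langle f_h,v\rangle=(\Lambda^+,\nabla v)$. This load is within $Ch$, in $V^*$, of

$$\langle f,v\rangle=(a\nabla U+bU+1_G\nabla U,\nabla v).$$

Finally, $\|\nabla(u^+-u^-)\|=2s\|\nabla W\|\ge ch$. ∎
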